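# A Short Proof of Policy Non-Identifiability in Inverse Reinforcement Learning With Non-Exponential Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) tries to recover a reward function from a policy, but many rewards may fit the same policy. The main theorem of Skalse and Abate (2025) says that under general discounting, in any non-trivial episodic environment, this ambiguity hides the policy of every agent with a different one-step discount, including the optimal policy. We give a simpler proof. We attach an entry bonus and an exit bonus to each state, and find them by solving two linear equations. This replaces the original choice of an extremal state and all of the case analysis that follows it, and it also describes exactly which policies remain compatible with the data. The printed theorem allows the observed agent to be naïve, sophisticated or resolute. We prove the first two cases in full, and show that the third is false except when it coincides with the first.

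## 1 Introduction

In inverse reinforcement learning (IRL), we watch an agent act and look for a reward function that accounts for its policy. A *behavioural model* specifies which policy each reward produces. Such models are many-to-one, so the reward is only *partially identifiable*. This becomes a problem when two rewards that fit the data recommend different behaviour.

Skalse and Abate (2025), henceforth SA, study this problem for agents with arbitrary discount functions, such as the hyperbolic functions used to model people. They introduce three behavioural models, called resolute, naïve and sophisticated. Their headline result is that the observed policy generally fails to determine the optimal policy, or the policy of an agent that discounts differently. This is their Theorem 9, which we call the *main theorem*. (We use the numbering of the main text of the arXiv version.)

The original proof selects a controllable state that no other controllable state can reach, and perturbs the reward around it. It then tracks the effect of the perturbation through the environment. The states are divided into four classes by reachability. For the last class, the successor states are divided into three more classes, each with its own conditional expectation. The calculation is carried out for naïve agents, and the other models are treated by analogy.

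In this paper, we prescribe the effect and solve for the perturbation. Suppose that entering a state pays a bonus $\alpha$, and leaving it pays a bonus $\varphi$. To an agent with discount function $d$ that is about to enter, the two are worth $\alpha+d(1)\varphi$. If two agents disagree about $d(1)$, we can therefore make the state more attractive to one while keeping its value fixed for the other. Doing this at each state, from last to first, proves the theorem. Any controllable state can be used, no classification of states is needed, and one argument covers both naïve and sophisticated agents.

The complete proof is in Appendices A.1 and A.2, and uses no result of SA. One clause of their statement cannot be proved, because it is false: the *observed* agent cannot in general be resolute. We determine exactly when it can be, so the theorem is proved here for every observed model for which it holds. We also give short proofs of their other identifiability results (their Theorems 5–8).

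### 1.1 Related Work

The closest work is SA, which contains the only earlier proof of the main theorem that we know of. Our definitions are theirs. They use an entry and an exit bonus at a single state in that proof, and they use backward induction to shape the reward of a single agent in their Theorem 5. Bonuses of this kind go back to the potential shaping of Ng, Harada and Russell (1999). Our contribution is to uncouple the two bonuses and solve for two agents at once.

Under exponential discounting, Cao, Cohen and Szpruch (2021) show that an entropy-regularised policy is compatible with any prescribed value function; Magnac and Thesmar (2002) give related results for dynamic discrete choice. Cao et al. also compare the log-policies of two agents, and give conditions under which two discount factors, or a time-dependent finite-horizon policy, identify the reward up to a constant. Our Corollary 1 uses the same kind of comparison, and our counterexample rests on the same phenomenon as their identification results. Kalouptsidi, Scott and Souza-Rodrigues (2021) study which counterfactual policies are identified in dynamic discrete choice, and Skalse and Abate (2024) study misspecified discount rates. Both papers assume exponential discounting.

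## 2 Preliminaries

This section fixes our notation and conventions.

### 2.1 Reinforcement Learning

Let $\mathcal S$ be a finite set of states, $\mathcal A$ a finite set of at least two actions, and $s_\top\notin\mathcal S$ a terminal state. A *transition function* $\tau$ gives the probability $\tau(u\mid s,a)$ of moving from $s\in\mathcal S$ to $u\in\mathcal S\cup\{s_\top\}$ under action $a$. A *reward function* assigns a real number $R(s,a,u)$ to each such transition. We write $\mathbb E_{s,a}$ for expectation over $S'\sim\tau(\cdot\mid s,a)$. Real functions on $\mathcal S$ are extended by $0$ at $s_\top$.

A transition is *possible* if it has positive probability. A *trajectory* is a path of possible transitions, starting at any state, and its *length* is its number of transitions. A *policy* assigns a distribution over actions to each finite trajectory that ends in $\mathcal S$.

Throughout, $\tau$ is *episodic*: there is an $H$ such that every policy, from every state, almost surely terminates within $H$ steps. The possible transitions then contain no cycle, since the uniform policy would follow a cycle for more than $H$ steps with positive probability. We may therefore **order $\mathcal S$ so that every possible transition leads to a later state or to $s_\top$.**

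A state $c\in\mathcal S$ is *controllable* if $a\mapsto\tau(c\mid s,a)$ is non-constant for some $s$. We call $\tau$ *non-trivial* if some state is controllable.

### 2.2 Partial Identifiability

A *behavioural model* $f$ maps rewards to policies. If $f(R_1)=f(R_2)$, then no amount of observation separates $R_1$ from $R_2$. We use subscripts $1$ and $2$ for value functions and $Q$-functions computed from $R_1$ and $R_2$.

Each model below takes action $a$ with probability proportional to $\exp(\beta Q(s,a))$, for some $Q$-function and some $\beta>0$. The log-odds of $a$ against $a'$ are $\beta$ times the *gap* $Q(s,a)-Q(s,a')$. Hence two rewards give the same policy exactly when they give the same gaps.

## 3 The Non-Exponential Setting

A *discount function* is a map $d:\mathbb N\to[0,1]$ with $d(0)=1$. For a policy $\pi$ started at $S_0=u$, let

$$V^{\pi,n}(u)=\mathbb E\Big[\sum_{t\ge0}d(t+n)\,R(S_t,A_t,S_{t+1})\Big],$$

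where the sum stops at termination. The maximum over $\pi$ is attained, since the horizon is finite.

### 3.1 Behavioural Models for General Discounting

**Definition 1** (SA). The *resolute*, *naïve* and *sophisticated* $Q$-functions are

$$
\begin{aligned}
Q^{\mathrm R}(s,t,a)&=\mathbb E_{s,a}\big[R(s,a,S')+\max_\pi V^{\pi,t+1}(S')\big],\\
Q^{\mathrm N}(s,a)&=Q^{\mathrm R}(s,0,a),\\
Q^{\mathrm S}(s,a)&=\mathbb E_{s,a}\big[R(s,a,S')+V^{\sigma,1}(S')\big],
\end{aligned}
$$

where $\sigma$ is the stationary policy that is uniform on $\operatorname{argmax}_a Q^{\mathrm S}(s,a)$ at each $s$. The *resolute*, *naïve* and *sophisticated models* apply the softmax rule of Section 2.2 to these functions. In the resolute model, $t$ is the length of the trajectory so far.

The formula for $Q^{\mathrm S}(s,\cdot)$ uses $\sigma$ only at states later than $s$, so it defines $Q^{\mathrm S}$ and $\sigma$ uniquely, from the last state to the first. For $d(t)=\gamma^t$ with $\gamma\in[0,1]$, the function $Q^{\mathrm N}$ is the usual optimal $Q$-function $Q^\star$. Its maximisers at $s$ are exactly the actions that optimal policies can take from $s$.

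The naïve and sophisticated $Q$-functions both have the form

$$Q(s,a)=\mathbb E_{s,a}\big[R(s,a,S')+W(S')\big],\tag{1}$$

with *continuation value* $W=\max_\pi V^{\pi,1}$ or $W=V^{\sigma,1}$. We need only the following fact about $W$. As with our other results, its proof is in the appendix.

**Lemma 1.** *For $u\in\mathcal S$, the value $W(u)$ depends only on the rewards of possible transitions out of $u$ and out of later states. Adding $x$ to all rewards out of $u$ adds $d(1)x$ to $W(u)$.*

## 4 Partial Identifiability for General Discounting

From now on, $f$ is the model of the observed agent, with parameters $d_1,\beta_1$, and $g$ is the model whose policy we want to predict, with parameters $d_2,\beta_2$. Both use the same $\tau$. When they are naïve or sophisticated, we write $Q^f,W^f$ and $Q^g,W^g$ for the functions in (1).

### 4.1 Exact Characterisation

For a single agent, the ambiguity is as follows.

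**Theorem 1** (SA, Theorems 5–7). *Let $f$ be naïve or sophisticated. Then $f(R_1)=f(R_2)$ if and only if there is a $\Phi:\mathcal S\to\mathbb R$ with $Q^f_2(s,a)=Q^f_1(s,a)-\Phi(s)$ for all $s,a$. Such an $R_2$ exists for every $R_1$ and every $\Phi$.*

Our key lemma is a version of this existence statement for two agents.

**Lemma 2.** *Let each of $f$ and $g$ be naïve or sophisticated, with $d_1(1)\ne d_2(1)$. For every reward $R_1$ and every $\psi:\mathcal S\to\mathbb R$, there are a reward $R_2$ and a function $\varphi:\mathcal S\to\mathbb R$ such that, for all $s,a$,*

$$
\begin{aligned}
Q^f_2(s,a)&=Q^f_1(s,a)+\varphi(s),\\
Q^g_2(s,a)&=Q^g_1(s,a)+\varphi(s)+\mathbb E_{s,a}[\psi(S')].
\end{aligned}
$$

In words, we can give the second agent any additional preference $\psi$ over next states without changing the behaviour of the first. This accounts for all of the ambiguity in the second agent's policy.

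**Corollary 1.** *Under the hypotheses of Lemma 2, let $\pi=f(R_1)$. The policies $g(R)$ with $f(R)=\pi$ are exactly those of the form*

$$\pi'(a\mid s)\propto\pi(a\mid s)^{\beta_2/\beta_1}\exp\big(\mathbb E_{s,a}[h(S')]\big),\qquad h:\mathcal S\to\mathbb R.$$

Thus the second policy is undetermined at *every* state where the action affects the distribution of the next state, and determined at all other states.

### 4.2 Qualitative Characterisation

The main theorem follows from Lemma 2 by letting $\psi$ be supported on one controllable state.

**Theorem 2** (main theorem; SA, Theorem 9). *Let $\tau$ be any non-trivial episodic transition function. Let $f$ be naïve or sophisticated, and let $g$ be resolute, naïve or sophisticated, with arbitrary discount functions $d_1,d_2$ and temperatures $\beta_1,\beta_2>0$. Let $R_1$ be any reward.*

1. *If $d_1(1)\neq d_2(1)$, there is an $R_2$ with $f(R_1)=f(R_2)$ and $g(R_1)\ne g(R_2)$.*
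2. *If $d_1(1)\ne\gamma$, there is an $R_2$ with $f(R_1)=f(R_2)$ such that $R_1$ and $R_2$ have different sets of optimal policies under exponential discounting with $\gamma$.*

This includes the case $d_1(1)=0$, which the original proof misses because it divides by $d_1(1)$.

SA also state the theorem for resolute $f$. However, a resolute agent may face the same choice at two different times, and so give us two equations instead of one.

**Example 1.** Let $\mathcal S=\{s_0,s_1,s_2\}$ and $\mathcal A=\{\text{go},\text{stop}\}$. Both actions lead from $s_0$ to $s_1$, and from $s_2$ to $s_\top$. At $s_1$, go leads to $s_2$ and stop leads to $s_\top$. Episodes may start at $s_0$ or $s_1$. For any reward $R$, put

$$\Delta=R(s_1,\text{go},s_2)-R(s_1,\text{stop},s_\top),\qquad m=\max_aR(s_2,a,s_\top).$$

Let $f$ be resolute, with $d_1(t)=1/(1+t)$ and $\beta_1=1$. The log-odds of go at $s_1$ are $\Delta+m/2$ at time $0$ and $\Delta+m/3$ at time $1$. These determine $\Delta$ and $m$, and hence the gap at $s_1$ under every model and discount function. The gaps at $s_0$ and $s_2$ are the same in all models. So $f(R)$ determines $g(R)$ and the optimal policies, although $\tau$ is non-trivial. ∎

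The example also survives if the immediate reward in $Q^{\mathrm R}$ is weighted by $d(t)$, since $\Delta+m/2$ and $\Delta/2+m/3$ still determine $\Delta$ and $m$. The next result shows that we lose nothing by leaving resolute $f$ out of Theorem 2.

**Proposition 1.** *Let $N=|\mathcal S|\ge2$, and let $f$ be resolute.*

1. *If $d_1(1)=\dots=d_1(N-1)$, then $f$ equals the naïve model for every episodic $\tau$, so Theorem 2 applies to it.*
2. *Otherwise, there is a non-trivial episodic $\tau$ for which both conclusions of Theorem 2 fail, for every $R_1$, $g$ and $\gamma$.*

Finally, SA have a companion result in which the environment may be chosen. It holds for all three observed models.

**Theorem 3** (SA, Theorem 8). *There is an episodic $\tau$ with the following property. Let $f$ and $g$ be any of the three models, and let $R_1$ be any reward. The first conclusion of Theorem 2 holds if $d_1(k)\ne d_2(k)$ for some $k\le|\mathcal S|-1$. The second holds if $d_1(k)\neq\gamma^k$ for some $k\le|\mathcal S|-1$.*

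## 5 Discussion and Further Work

We have reduced the main theorem of SA to the linear independence of $(1,d_1(1))$ and $(1,d_2(1))$. Lemma 2 uses only equation (1) and Lemma 1, so it applies to any other model of planning with these two properties.

Two questions remain. First, Example 1 shows that resolute agents can reveal more than naïve or sophisticated ones, and it would be useful to know in which environments they reveal the optimal policy. Second, our proof relies on a bounded horizon, as does the original. If the environment has cycles, then the equations for the bonuses can no longer be solved one state at a time.

## Appendix A: Proofs

### A.1 Core Lemmas

**Proof of Lemma 1.** A trajectory from $u$ uses only possible transitions out of $u$ and later states, and $\sigma$ at these states is computed from the rewards of such transitions. This gives the first claim.

The trajectory leaves $u$ exactly once, at its first step. Adding $x$ to the rewards out of $u$ therefore adds $d(1)x$ to $V^{\pi,1}(u)$ for every fixed $\pi$, and hence to the maximum over $\pi$. Moreover, $\sigma$ is unchanged at later states, and also at $u$, where every $Q^{\mathrm S}(u,a)$ rises by $x$. So $V^{\sigma,1}(u)$ also rises by $d(1)x$. ∎

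**Proof of Lemma 2.** We look for $\alpha,\varphi:\mathcal S\to\mathbb R$, and set

$$R_2(s,a,u)=R_1(s,a,u)+\varphi(s)+\alpha(u).\tag{2}$$

By (1), it suffices that for every $u\in\mathcal S$,

$$
\begin{aligned}
\alpha(u)+W^f_2(u)&=W^f_1(u),\\
\alpha(u)+W^g_2(u)&=W^g_1(u)+\psi(u).
\end{aligned}\tag{3}
$$

By Lemma 1, the two left-hand sides are

$$\alpha(u)+d_1(1)\varphi(u)\qquad\text{and}\qquad\alpha(u)+d_2(1)\varphi(u),$$

plus terms that involve $\alpha$ and $\varphi$ only at states later than $u$. Since $d_1(1)\ne d_2(1)$, we can solve (3) for $\alpha(u)$ and $\varphi(u)$, one state at a time, from last to first. ∎

### A.2 The Main Theorem

**Proof of Theorem 2.** On trajectories of length $0$, the resolute model agrees with the naïve one, so we may assume that $g$ is naïve or sophisticated. Pick any $s,c\in\mathcal S$ for which $p(a)=\tau(c\mid s,a)$ is non-constant. Apply Lemma 2 with $\psi(c)=x$ and $\psi=0$ elsewhere. Then $f(R_2)=f(R_1)$, and

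$$Q^g_2(s,a)=Q^g_1(s,a)+\varphi(s)+x\,p(a).$$

For $x\ne0$ some gap at $s$ changes, which proves part 1.

For part 2, take $g$ naïve with $d_2(t)=\gamma^t$, so that $Q^g=Q^\star$. For large positive $x$, every $R_2$-optimal action at $s$ maximises $p$. For large negative $x$, every such action minimises $p$. These two sets of optimal actions are non-empty and disjoint, so at least one of them differs from the set for $R_1$. ∎

### A.3 The Remaining Characterisations

The proofs of Theorems 1 and 3 follow the ideas of SA, and are included for completeness.

**Proof of Theorem 1.** Two $Q$-functions have the same gaps exactly when they differ by a function of the state, which gives the equivalence. For existence, put $\varphi=-\Phi$ in (2). By Lemma 1, $W^f_2(u)$ involves $\alpha$ only at states later than $u$. We can thus solve the first equation of (3) for $\alpha(u)$, from last to first, and apply (1). ∎

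**Proof of Corollary 1.** By (1), every reward satisfies

$$Q^g(s,a)=Q^f(s,a)+\mathbb E_{s,a}\big[W^g(S')-W^f(S')\big].$$

So if $f(R)=\pi$, then $g(R)$ has the stated form, with $h=\beta_2(W^g-W^f)$. In particular, $g(R_1)$ has this form. Lemma 2 lets us add an arbitrary function $\beta_2\psi$ to its $h$ without changing $\pi$. ∎

**Proof of Theorem 3.** Write $\mathcal S=\{s_0,\dots,s_{N-1}\}$ and $s_N=s_\top$. At $s_0$, let one action $a_1$ lead to $s_1$, and let all others lead to $s_\top$. For $i\ge1$, let every action lead from $s_i$ to $s_{i+1}$.

Take $k\le N-1$ with $d_1(k)\ne d_2(k)$; necessarily $k\ge1$. Obtain $R_2$ from $R_1$ by adding $x$ to all rewards out of $s_k$, and subtracting $d_1(k)x$ from the reward of $(s_0,a_1,s_1)$.

At $s_i$ with $i\geq1$, every gap in every model is a difference of immediate rewards, and is unchanged. The state $s_0$ occurs only at time $0$. There, for any discount function $d$, all three $Q$-functions give $a_1$ the value

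$$R(s_0,a_1,s_1)+\sum_{i=1}^{N-1}d(i)\max_aR(s_i,a,s_{i+1}).$$

This changes by $(d(k)-d_1(k))x$, while the other actions keep their values. So $f(R_1)=f(R_2)$, and $g(R_1)\ne g(R_2)$ for $x\ne0$. With $d_2(t)=\gamma^t$, a suitable $x$ makes $a_1$ optimal if it was not, and non-optimal if it was. ∎

## Appendix B: The Ambiguity of Resolute Policies

**Proof of Proposition 1.** A trajectory has at most $N$ transitions, made at times $0,\dots,N-1$. After any trajectory, the continuation terms of $Q^{\mathrm R}$ and $Q^{\mathrm N}$ therefore use only weights among $d_1(1),\dots,d_1(N-1)$. If these are all equal, the two functions agree. This proves part 1.

For part 2, write $\mathcal S=\{s_0,\dots,s_{N-1}\}$, $s_N=s_\top$ and $b=s_{N-2}$, and fix an action $a_1$. Let every action lead from $s_i$ to $s_{i+1}$, except that at $b$ the actions other than $a_1$ lead to $s_\top$. This $\tau$ is episodic, and $s_{N-1}$ is controllable. Let $\rho(s,a)$ be the reward of the one possible transition from $s$ under $a$, and let $m=\max_a\rho(s_{N-1},a)$.

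At states other than $b$, all gaps are differences of immediate rewards, whatever the model, discount function or time. At $b$, for $a\ne a_1$ and any discount function $d$,

$$Q^{\mathrm R}(b,t,a_1)-Q^{\mathrm R}(b,t,a)=\rho(b,a_1)-\rho(b,a)+d(t+1)\,m.\tag{4}$$

The naïve and sophisticated gaps are given by (4) with $t=0$.

There are trajectories ending at $b$ of every length $t=0,\dots,N-2$. So $f(R)$ reveals (4) for two different values of $d_1(t+1)$, and hence reveals $m$ and each $\rho(b,a_1)-\rho(b,a)$. It therefore determines every gap, in every model and for every discount function, including the gaps of $Q^\star$. Thus $f(R_1)=f(R_2)$ forces $g(R_1)=g(R_2)$, and forces $R_1$ and $R_2$ to have the same optimal policies. ∎
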